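\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\newcommand{\nx}{n_\mathrm{x}}
\newcommand{\nuu}{n_\mathrm{u}}
\newcommand{\sw}{\sigma_\mathrm{w}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Dual control in rounds:\\ The energy cost of approaching the oracle success probability for underactuated systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential dual control of a linear system with measured state, Gaussian noise and a Gaussian prior on the system matrices. An experiment is followed by a static state feedback that should meet a given $H_2$ bound. We show that a finite harmonic experiment comes within any $\eta>0$ of the success probability of an oracle that knows the plant. Neither open-loop stability nor feasibility of a robust synthesis problem is assumed. We then determine the input energy required, provided that the bound is attainable with positive probability, the output matrix has full column rank, and there are at least two more states than inputs. If the energy is fixed in advance, its optimal order is $\eta^{-1}$. If it is allotted in $M$ rounds, the optimal expected energy has order $\eta^{-1/(2-2^{1-M})}$. Without a limit on the rounds, the order is $\eta^{-1/2}$, and $O(\log\log(1/\eta))$ rounds attain it. The upper bounds are non-asymptotic, have constants polynomial in the problem data, and require one nominal $H_2$ design per round. The lower bounds cover arbitrary causal inputs. Only input energy is charged, and the state is unconstrained during the experiment.
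\end{abstract}

\section{Introduction}

A controller for an uncertain plant can only use the information that earlier inputs have produced. Dual control \cite{feldbaum} treats the production and the use of this information as one problem. In its sequential form, an experiment is run first and a feedback is then computed from the data. The natural objective is to meet a control specification with the cheapest experiment \cite{bombois}. For linear systems with Gaussian uncertainty, convex designs in this spirit were developed in \cite{umenberger,ferizbegovic}.

Venkatasubramanian, K\"ohler, Berberich and Allg\"ower \cite{source} equipped this approach with an a priori guarantee. They compute a harmonic input and a gain-scheduled feedback from one semidefinite program (SDP). Their main result \cite[Thm.~2]{source} states that, if the SDP is feasible, then a prescribed $H_2$ bound holds with probability $1-3\delta$. Here, $1-\delta$ is the mass of a prior credibility ellipsoid. The plant is required to be Schur stable, and a common Lyapunov function has to exist on the whole ellipsoid. Consequently, some attainable specifications cannot be certified with any amount of energy. Later work gives finite-sample guarantees on the parameter error for stable plants \cite{beyond} and treats non-stochastic disturbances \cite{nonstochastic}. These designs also fix the input before any data are seen.

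A second line of work adapts the input during the experiment \cite{gerencser,wagenmaker,chatzikiriakos,ito}, or stops the experiment once a desired parameter accuracy is reached \cite{jedra}. Together with the analysis of certainty equivalence in \cite{mania,simchowitz}, this yields optimal rates for the parameter error and for the excess control cost. The requirement in \cite{source} is of a different kind: the cost must lie below a threshold with a given probability under the prior. A plant well inside the specification then needs only a coarse model, and a plant well outside it cannot be helped by any model. To our knowledge, the least expected energy needed for such a requirement has not been determined.

In this article, we first replace the feasibility condition of \cite{source} by the exact threshold. Let $\delta^\star$ be the prior probability that no state feedback meets the specification. In the setting of \cite{source}, and without its stability requirement, every success probability below $1-\delta^\star$ is attained by a finite harmonic experiment, and none above it is attainable. Whenever the SDP of \cite{source} is feasible, we have $\delta^\star\leq\delta$.

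Our main result is the energy needed for the success probability $1-\delta^\star-\eta$. Suppose that $\delta^\star<1$, that the output matrix has full column rank, and that there are at least two more states than inputs, as in the example of \cite{source}. If the energy is allotted in $M$ rounds, then the minimal expected energy is
\begin{equation}\label{eq:alpha}
\Theta(\eta^{-\alpha_M}),\qquad \alpha_M:=\frac{1}{2-2^{1-M}},
\end{equation}
as $\eta\to0$. It is $\Theta(\eta^{-1/2})$ if the number of rounds is unrestricted. Thus, every design with a prescribed energy budget needs order $\eta^{-1}$, however well it adapts the spectrum of the input. One intermediate decision lowers this to $\eta^{-2/3}$. We give an algorithm that attains all these orders without logarithmic losses, and we prove the matching lower bounds.

\section{Problem Statement}
\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_\mathrm{F}$ for the Frobenius norm, and $\sigma_{\min}$ for the smallest singular value. A standard Gaussian matrix has independent $\mathcal{N}(0,1)$ entries. Such a matrix $Z\in\RR^{n\times m}$ satisfies \cite[Thm.~II.13]{davidson}
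\begin{equation}\label{eq:gauss}
\PP(\|Z\|>\sqrt n+\sqrt m+t)\leq e^{-t^2/2},\qquad t\geq0.
\end{equation}
The symbols $\PP$ and $\EE$ include the randomness of the plant, whereas $\PP_\theta$ and $\EE_\theta$ refer to a fixed plant $\theta$.

\subsection{Setting}
The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad z_k=Cx_k,
\end{equation}
with measured state $x_k\in\RR^{\nx}$, input $u_k\in\RR^{\nuu}$ and $x_0=0$. The noise is i.i.d.\ $\mathcal{N}(0,\sw^2I)$. The matrix $C$ and the number $\sw>0$ are known, and $\theta=[A\;\,B]$ is unknown. Let $n_\phi=\nx+\nuu$. We use the prior of \cite[Assumption~1]{source}.

\begin{assumption}\label{a:prior}
For known $\theta_0$ and $D_0\succ0$, we have $\theta=\theta_0+Z_0D_0^{-1/2}$, where $Z_0$ is standard Gaussian and independent of the noise.
\end{assumption}

\begin{definition}(Strategies and rounds)\label{def:strategy}
A strategy selects $u_k$ from $x_0,\dots,x_k$ and private randomness, stops at a finite stopping time $\tau$, and returns a gain $K$. Its energy is $E=\sum_{k<\tau}\|u_k\|^2$.

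An $M$-round strategy has stopping times $0=\tau_0\leq\dots\leq\tau_M=\tau$. At time $\tau_{j-1}$, it fixes a budget $b_j$ that the energy of round $j$ may not exceed. Its cost is $\sum_jb_j$. If the rounds are unrestricted, the cost is $E$.
\end{definition}

Arbitrary feedback is allowed within a round. Hence, every strategy with a deterministic bound on its energy is a one-round strategy. This includes the design of \cite{source}.

\subsubsection*{Control goal}
Let $\mathcal{J}(F)=\sum_{k\geq0}\|CF^k\|_\mathrm{F}^2$ if $F$ is Schur stable, and $\mathcal{J}(F)=\infty$ otherwise. Define
\begin{equation*}
J(K,\theta)=\mathcal{J}(A+BK),\qquad J^\star(\theta)=\inf_KJ(K,\theta).
\end{equation*}
A stabilizing feedback $u_k=Kx_k$ gives the asymptotic output variance $\sw^2J(K,\theta)$. Stability together with the $H_2$ bound $\gamma_\mathrm{p}$ of \cite[Def.~1]{source} is therefore equivalent to
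\begin{equation}\label{eq:spec}
J(K,\theta)<g:=\gamma_\mathrm{p}^2.
\end{equation}
An oracle that knows $\theta$ fails with probability $\delta^\star:=\PP(J^\star(\theta)\geq g)$. We say that a strategy \emph{misses} if $J^\star(\theta)<g\leq J(K,\theta)$. Then
\begin{equation}\label{eq:decomp}
\PP(J(K,\theta)<g)=1-\delta^\star-\PP(\text{miss}).
\end{equation}
Let $\mathcal{E}_M(\eta)$ be the infimum of the expected cost over all $M$-round strategies with $\PP(\text{miss})\leq\eta$. Let $\mathcal{E}_\infty(\eta)$ be the corresponding infimum with unrestricted rounds. Our results on these quantities use the following assumption.

\begin{assumption}\label{a:output}
The matrix $C$ has full column rank, and $g_0:=g-\|C\|_\mathrm{F}^2>0$.
\end{assumption}

If $g_0\leq0$, then \eqref{eq:spec} is impossible for every plant. Under Assumption~\ref{a:output}, we scale $C$ and $\gamma_\mathrm{p}$ jointly so that $\sigma_{\min}(C)=1$, which gives $Q:=C^\top C\succeq I$. The size of the problem data is measured by
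\begin{align*}
\varpi_0&=\max\{n_\phi,\sw,\sw^{-1},\|\theta_0\|,\|D_0\|,\|D_0^{-1}\|\}\geq2,\\
\varpi&=\max\{\varpi_0,g,g_0^{-1}\}.
\end{align*}
We write $a\lesssim b$ if $a\leq\varpi^cb$ for an absolute constant $c$. In Section~\ref{sec:exploration}, which does not involve $C$ or $g$, this notation refers to $\varpi_0$.

Section~\ref{sec:prelim} collects two probabilistic tools. Section~\ref{sec:exploration} bounds the estimation error after a round with a given budget. Section~\ref{sec:control} determines how much error a plant tolerates. Section~\ref{sec:dual} combines the two into a rule for the budgets and proves its optimality.

\section{Preliminaries}\label{sec:prelim}

\subsection{Uncertainty bound}
Let $\phi_k=[x_k^\top\;u_k^\top]^\top$ and $D_t=D_0+\sw^{-2}\sum_{k<t}\phi_k\phi_k^\top$. The maximum a posteriori (MAP) estimate at time $t$ is
\begin{equation}\label{eq:map}
\theta^{\mathrm{MAP}}_t=\Big(\theta_0D_0+\sw^{-2}\sum_{k<t}x_{k+1}\phi_k^\top\Big)D_t^{-1}.
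\end{equation}
The next fact is standard, cf.\ \cite[Prop.~2.1]{umenberger}. It is exact for finite data.

\begin{lemma}\label{lem:posterior}
Let Assumption~\ref{a:prior} hold. For any strategy and any bounded stopping time $t$, the matrix $(\theta-\theta_t^{\mathrm{MAP}})D_t^{1/2}$ is standard Gaussian.
\end{lemma}
\begin{proof}
Given the observations, the choice of the inputs and the decision to stop do not depend on $\theta$. The posterior density is thus proportional to the prior density times $\prod_{k<t}\exp(-\|x_{k+1}-\theta\phi_k\|^2/(2\sw^2))$. Completing the square gives a multiple of $\exp(-\frac12\|(\theta-\theta_t^{\mathrm{MAP}})D_t^{1/2}\|_\mathrm{F}^2)$.
\end{proof}

\subsection{Information carried by the input energy}
The following change-of-measure bound is used both for our algorithm and for the lower bounds.

\begin{lemma}\label{lem:change}
Fix a strategy, an initial state, and plants $\theta=[A\;\,B]$ and $\theta'=[A\;\,B']$. Let $t$ be a stopping time, and let $\mathcal{A}\subseteq\{t<\infty\}$ be an event that is determined at time $t$. If $\sum_{k<t}\|u_k\|^2\leq h$ on $\mathcal{A}$, then
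\begin{equation}\label{eq:change}
\PP_\theta(\mathcal{A})^2\leq\PP_{\theta'}(\mathcal{A})\exp\big(h\|B-B'\|^2/\sw^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $v_k=(B-B')u_k/\sw$ and $\xi_k=(x_{k+1}-\theta'\phi_k)/\sw$. The likelihood ratio of $\PP_\theta$ to $\PP_{\theta'}$ up to time $i$ is
\begin{equation*}
\mathcal{L}_i=\exp\sum_{k<i}\big(v_k^\top\xi_k-\tfrac12\|v_k\|^2\big).
\end{equation*}
Under $\PP_{\theta'}$, the process $\mathcal{L}_i^2\exp(-\sum_{k<i}\|v_k\|^2)$ is a nonnegative martingale with mean one. By optional stopping, $\EE_{\theta'}[\mathcal{L}_t^2\mathbf{1}_\mathcal{A}]$ is at most the exponential in \eqref{eq:change}. Apply the Cauchy--Schwarz inequality to $\PP_\theta(\mathcal{A})=\EE_{\theta'}[\mathcal{L}_t\mathbf{1}_\mathcal{A}]$.
\end{proof}

\section{Harmonic Exploration}\label{sec:exploration}
Misses are concentrated on a thin set of plants, and Lemma~\ref{lem:posterior} alone does not control the estimation error conditionally on such a set. In this section, we bound the error by a random variable that is \emph{independent of the plant}. To achieve this, the energy is spread over a slightly longer time. The noise then identifies $A$, and the remaining error in $B$ is essentially a fixed Gaussian matrix.

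\subsection{Exploration strategy}
Fix a parameter $\Lambda\geq1$. For a round with budget $b>0$, let
\begin{equation*}
m=\lceil\Lambda(1+b)\rceil,\qquad L=\nuu m,\qquad T=2L+2.
\end{equation*}
Time is counted from the start of the round, and the state is not reset. We apply
\begin{equation}\label{eq:input}
u_k=\sum_{i=1}^La_i\cos\frac{2\pi ik}{T},\qquad a_i=\pm\sqrt{\frac{2b}{LT}}\;\mathrm{e}_{\lceil i/m\rceil},
\end{equation}
for $k=0,\dots,T-1$. Here, $\mathrm{e}_1,\dots,\mathrm{e}_{\nuu}$ are the coordinate vectors, and the signs are drawn independently and uniformly. This input belongs to the harmonic class used in \cite{source}.

Let $X$, $X_+$, $U$ and $W$ have the columns $x_k$, $x_{k+1}$, $u_k$ and $w_k$, respectively, for $k=0,\dots,T-1$. The cosines are orthogonal with squared norm $T/2$, so $UU^\top=(b/\nuu)I$. Hence, the round uses exactly the energy $b$, and $\bar U:=\sqrt{\nuu/b}\,U$ has orthonormal rows.

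At the end of the round, we form $\hat\theta=[\hat A\;\,\hat B]$. The block $\hat A$ is taken from the MAP estimate \eqref{eq:map} based on all data so far, and
\begin{equation}\label{eq:Bhat}
\hat B=\frac{\nuu}{b}(X_+-\hat AX)U^\top.
\end{equation}

\subsection{Bounds on finite excitation}
In this subsection, the plant, the budget and the initial state of the round are fixed. Neither stability nor controllability is assumed. The first lemma shows that the noise excites every state direction.

\begin{lemma}\label{lem:excitation}
There is an absolute constant $c_0$ such that, if $T\geq c_0\nx^2\ln(\nx(2+\|A\|))$ and $T\geq b\|B\|^2/\sw^2$, then
\begin{equation*}
\PP_\theta\Big(\sigma_{\min}(X)<\frac{\sw\sqrt T}{16(1+\|A\|)}\Big)\leq e^{-T/4}.
\end{equation*}
\end{lemma}

The proof is given in Appendix~\ref{app:excitation}. The second lemma shows that the state and input sequences are almost orthogonal. Let $\Pi_X$ be the orthogonal projection of $\RR^T$ onto the row space of $X$, and let $\mu=\|\Pi_X\bar U^\top\|$.

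\begin{lemma}\label{lem:angle}
For every $\mu_0>0$,
\begin{equation*}
\PP_\theta(\mu>\mu_0)^2\leq\exp\big(\nx\nuu+b\|B\|^2/\sw^2-m\mu_0^2/4\big).
\end{equation*}
\end{lemma}
\begin{proof}
Consider first the plant $\theta'=[A\;\,0]$. Then $X$ is independent of the signs, and we condition on $X$. Column $l$ of $\bar U^\top$ equals $m^{-1/2}O_l\zeta_l$, where $O_l$ has orthonormal columns and $\zeta_1,\dots,\zeta_{\nuu}$ are independent sign vectors. The matrix $G_l=\Pi_XO_l$ has norm at most one and rank at most $\nx$. With an auxiliary standard Gaussian vector $\xi$ and $\cosh t\leq e^{t^2/2}$, we get
\begin{equation*}
\EE e^{\|G_l\zeta_l\|^2/4}=\EE e^{\xi^\top G_l\zeta_l/\sqrt2}\leq\EE e^{\|G_l^\top\xi\|^2/4}\leq2^{\nx/2}.
\end{equation*}
Since $m\mu^2\leq\sum_l\|G_l\zeta_l\|^2$, Markov's inequality gives $\PP_{\theta'}(\mu>\mu_0)\leq\exp(\nx\nuu-m\mu_0^2/4)$. Lemma~\ref{lem:change} with $h=b$ transfers this bound to $\theta$.
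\end{proof}

\subsection{Final bound on the estimation error}

\begin{theorem}\label{thm:error}
Let Assumption~\ref{a:prior} hold, and let $H\geq1$. Run $M$ rounds of the form \eqref{eq:input} with causally chosen budgets $b_j\in(0,H]$, and let $\hat\theta_j$ be the estimates. Suppose that $\Lambda\geq\varpi_0^c\ln^2(4MH)$ for a sufficiently large absolute constant $c$. Then there is an event $\mathcal{G}$ with $\PP(\mathcal{G})\geq1-1/H$ on which
\begin{equation}\label{eq:error}
\|\hat\theta_j-\theta\|\leq(1+\sw\sqrt{\nuu})\frac{R_j}{\sqrt{b_j}},\qquad j=1,\dots,M.
\end{equation}
Here, $R_j=1+\|\Xi_j\|$, the matrices $\Xi_j\in\RR^{\nx\times\nuu}$ are standard Gaussian, and $\theta,\Xi_1,\dots,\Xi_M$ are independent.
\end{theorem}
\begin{proof}
\textbf{Part I.} Let $\Xi_j=W\bar U^\top/\sw$ be formed from round $j$. Conditionally on $\theta$, the earlier rounds and the signs of round $j$, this matrix is standard Gaussian. This proves the independence.

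\textbf{Part II.} Let $\ell=\ln(4MH)$, $r=2\sqrt{n_\phi}+\sqrt{2\ell}$ and $\bar\theta=\|\theta_0\|+r\|D_0^{-1}\|^{1/2}$. Since $r,\bar\theta\lesssim\sqrt\ell$, the choice of $\Lambda$ ensures that, in every round,
\begin{align}
m&\geq16r^2\big(\nx\nuu+b\bar\theta^2/\sw^2+2\ell\big),\label{eq:condm}\\
T&\geq c_0\nx^2\ln(\nx(2+\bar\theta))+32^2r^2(1+\bar\theta)^2b.\label{eq:condT}
\end{align}
Note that $T\geq m\geq4\ell+b\bar\theta^2/\sw^2$. Let $\mathcal{G}$ be the event that $\|\theta\|\leq\bar\theta$ and that, in every round, the following hold:
\begin{itemize}
\item the matrix of Lemma~\ref{lem:posterior} has norm at most $r$ at the end of the round;
\item $\mu\leq1/(2r)$;
\item $\sigma_{\min}(X)\geq\sw\sqrt T/(16(1+\bar\theta))$.
\end{itemize}
By \eqref{eq:gauss}, the bound on $\|\theta\|$ and the first item each fail with probability at most $e^{-\ell}$. Given the earlier rounds and a plant with $\|\theta\|\leq\bar\theta$, the same holds for the other two items, by Lemmas~\ref{lem:angle} and~\ref{lem:excitation}. Thus, $\PP(\mathcal{G}^\mathrm{c})\leq(1+3M)e^{-\ell}\leq1/H$.

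\textbf{Part III.} Consider one round on $\mathcal{G}$, and let $[\Delta_A\;\,\Delta_B]=\theta-\theta^{\mathrm{MAP}}$ at its end. The first item gives $\|\Delta_AX+\Delta_BU\|\leq\sw r$. A vector $y$ in the row space of $X$ has distance at least $\sqrt{1-\mu^2}\|y\|\geq\|y\|/2$ from the row space of $U$. Therefore,
\begin{equation*}
\|\Delta_AX\|\leq2\sw r,\qquad\|\Delta_AX\bar U^\top\|\leq2\sw r\mu\leq\sw.
\end{equation*}
The first inequality, the third item and \eqref{eq:condT} yield $\|\hat A-A\|\leq b^{-1/2}$. By \eqref{eq:Bhat},
\begin{equation*}
\hat B-B=\sqrt{\nuu/b}\,\big(\sw\Xi_j+\Delta_AX\bar U^\top\big),
\end{equation*}
so $\|\hat B-B\|\leq\sw\sqrt{\nuu/b}\,R_j$. Adding the two bounds gives \eqref{eq:error}.
\end{proof}

\section{Gain-scheduling Design}\label{sec:control}
As in \cite{source}, the gain is a function of the final estimate, and this function is fixed before the experiment. We use the optimal gain of the estimated plant, so no common Lyapunov function is needed. Throughout this section, Assumption~\ref{a:output} holds and $\nuu\leq\nx$.

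The output in \eqref{eq:sys} does not penalize the input. Optimal gains can therefore be large when $B$ is nearly singular. We track this effect by
\begin{equation*}
s(\theta)=\sigma_{\min}(B),\qquad\chi(\theta)=\frac{s(\theta)}{1+s(\theta)+\|A\|},\qquad\kappa=\frac1\chi.
\end{equation*}
The function $\chi$ takes values in $[0,1)$ and is $2$-Lipschitz. For a Schur stable $F$, let $P$ and $\Sigma$ solve
\begin{equation}\label{eq:lyap}
P=F^\top PF+Q,\qquad\Sigma=F\Sigma F^\top+I.
\end{equation}
Then $\mathcal{J}(F)=\tr P=\tr(Q\Sigma)$. The next lemma adapts arguments from \cite{fazel} and the quadratic bound of \cite{mania,simchowitz} to a cost without input penalty.

\begin{lemma}\label{lem:ce}
Suppose that $s(\theta)>0$ and $J^\star(\theta)<\infty$.
\begin{itemize}
\item[\textbf{I.}] There is a unique optimal gain $K^\star(\theta)$. A stabilizing $K$ is optimal if and only if $B^\top PF=0$ for $F=A+BK$. Every $K$ satisfies
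\begin{equation}\label{eq:growth}
J(K,\theta)-J^\star(\theta)\geq\|B(K-K^\star(\theta))\|_\mathrm{F}^2.
\end{equation}
\item[\textbf{II.}] There is a constant $c_1\in(0,1]$ with $1/c_1\lesssim1$ such that the following holds. If $J^\star(\theta)\leq g+1$ and $\epsilon:=\|\hat\theta-\theta\|\leq c_1\chi(\theta)$, then $\chi(\hat\theta)\geq\chi(\theta)/2$ and
\begin{align}
J^\star(\hat\theta)-J^\star(\theta)&\lesssim\kappa(\theta)\epsilon,\label{eq:first}\\
J(K^\star(\hat\theta),\theta)-J^\star(\theta)&\lesssim\kappa(\theta)^2\epsilon^2.\label{eq:second}
\end{align}
\end{itemize}
\end{lemma}

The proof is given in Appendix~\ref{app:ce}. If $s(\theta)=0$ or $J^\star(\theta)=\infty$, we set $K^\star(\theta)=0$. We define the \emph{gap} $f$ and the \emph{margin} $d$ of a plant by
\begin{equation}\label{eq:margin}
f(\theta)=\min\{1,|J^\star(\theta)-g|\},\qquad d(\theta)=\chi(\theta)f(\theta).
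\end{equation}

\begin{lemma}\label{lem:margin}
Let $\epsilon=\|\hat\theta-\theta\|$. Then $|d(\hat\theta)-d(\theta)|\lesssim\epsilon$. Moreover, if $s(\theta)>0$ and the gain $K^\star(\hat\theta)$ misses, then $0<f(\theta)\lesssim\kappa(\theta)^2\epsilon^2$.
\end{lemma}
\begin{proof}
If $0<\epsilon\leq c_1\chi(\theta)/2$, then also $\epsilon\leq c_1\chi(\hat\theta)$. Using \eqref{eq:first} in both directions shows that $\min\{J^\star,g+1\}$, and hence $f$, differs by $\lesssim\kappa(\theta)\epsilon$ at the two plants. Thus,
\begin{equation*}
|d(\hat\theta)-d(\theta)|\leq\chi(\theta)|f(\hat\theta)-f(\theta)|+2\epsilon\lesssim\epsilon.
\end{equation*}
If $\epsilon>c_1\chi(\theta)/2$, then both margins are at most $\chi(\theta)+2\epsilon\lesssim\epsilon$.

A miss requires $J^\star(\theta)<g$, so $f(\theta)>0$. If $\epsilon\leq c_1\chi(\theta)$, the upper bound on $f(\theta)$ follows from \eqref{eq:second}. Otherwise, $f(\theta)\leq1\leq\kappa(\theta)^2\epsilon^2/c_1^2$.
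\end{proof}

\section{Dual Control}\label{sec:dual}

\subsection{Probability of a small margin}
We next show that small gaps are rare. The main tool is a scaling property of the optimal cost:
\begin{equation}\label{eq:dilation}
J^\star([\lambda A\;\,B])-\|C\|_\mathrm{F}^2\geq\lambda^2\big(J^\star([A\;\,B])-\|C\|_\mathrm{F}^2\big)
\end{equation}
for all $\lambda\geq1$. Indeed, if $\lambda A+BK$ is Schur stable, then so is $F=A+BK/\lambda$, and $\|C(\lambda F)^k\|_\mathrm{F}^2\geq\lambda^2\|CF^k\|_\mathrm{F}^2$ for all $k\geq1$.

\begin{lemma}\label{lem:anti}
Let Assumptions~\ref{a:prior} and~\ref{a:output} hold. If $q\in\{1,2\}$ and $\nuu\leq\nx-q$, then
\begin{equation}\label{eq:anti}
\PP\big(f(\theta)\leq t\kappa(\theta)^q\big)\lesssim t\qquad\text{for all }t>0.
\end{equation}
If $q=2$ and $\nuu=\nx-1$, then for each $\lambda\in(0,1)$ the probability is at most $c_\lambda t^\lambda$, with $c_\lambda$ independent of $t$.
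\end{lemma}
\begin{proof}
We first condition on $B$ and integrate along rays in $A$. We then average over $B$.

\textbf{Part I.} Let $\psi=(1+1/s)^q(1+\|A\|)^q\geq\kappa^q$ and $\bar t=\frac12\min\{1,g_0\}$. Markov's inequality gives $\PP(t\psi>\bar t\mid B)\lesssim t\,\EE[\psi\mid B]$.

For the remaining plants, write $A=\rho\Omega$ with $\|\Omega\|_\mathrm{F}=1$, and fix $\Omega$ and $B$. Let $\mathcal{I}$ be the set of $\rho>0$ with $f\leq t\psi\leq\bar t$. For $\rho_1<\rho_2$ in $\mathcal{I}$, inequality \eqref{eq:dilation} gives
\begin{equation*}
\Big(\frac{\rho_2}{\rho_1}\Big)^2\leq\frac{g_0+t\psi(\rho_2)}{g_0-t\psi(\rho_1)}\leq3.
\end{equation*}
Hence, $\psi(\rho_1)\leq\psi(\rho_2)\leq3\psi(\rho_1)$ and $\ln(\rho_2/\rho_1)\leq2t\psi(\rho_2)/g_0$. It follows that $\int_\mathcal{I}\mathrm{d}\rho/\rho\leq6t\inf_\mathcal{I}\psi/g_0$.

Let $p$ be the prior density, $N=\nx^2$, and $\omega=N+2+|\tr(A^\top\nabla_A\ln p)|$. Then
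\begin{equation*}
\int_\mathcal{I}p\rho^{N-1}\mathrm{d}\rho\leq\frac{6t}{g_0}\sup_{\rho>0}\psi p\rho^N\leq\frac{6t}{g_0}\int_0^\infty\psi\omega p\rho^{N-1}\mathrm{d}\rho.
\end{equation*}
In the last step, we bounded $\psi p\rho^N$ by the integral of the modulus of its derivative and used $0\leq\rho\,\partial_\rho\psi\leq2\psi$. Since $\nabla\ln p=-(\theta-\theta_0)D_0$, we have $\omega\lesssim(1+\|\theta\|)^2$. Integration over $\Omega$ now yields
\begin{equation}\label{eq:conditional}
\PP(f\leq t\kappa^q\mid B)\lesssim t\,(1+1/s)^q\,\EE\big[(1+\|\theta\|)^4\mid B\big].
\end{equation}

\textbf{Part II.} If $s\leq x$, then some column of $B$ lies within distance $x\sqrt{\nuu}$ of the span of its other columns. This span has codimension at least $\nx-\nuu+1$. Given all other columns of $\theta$, any column is Gaussian with covariance at least $I/\|D_0\|$. Bounding the density of its projection onto a $k$-dimensional subspace orthogonal to the span gives
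\begin{equation*}
\PP(s\leq x)\lesssim x^k,\qquad k=\min\{3,\nx-\nuu+1\}.
\end{equation*}
If $\nuu\leq\nx-q$, then $k\geq q+1$, and so $\EE(1+1/s)^{5q/4}\lesssim1$. Also, $\EE(1+\|\theta\|)^{20}\lesssim1$. H\"older's inequality with exponents $5/4$ and $5$ turns \eqref{eq:conditional} into \eqref{eq:anti}.

If $q=2$ and $\nuu=\nx-1$, apply $\min\{1,x\}\leq x^\lambda$ to the bound \eqref{eq:conditional}. Then use H\"older's inequality with an exponent in $(1,1/\lambda)$, noting that $1/s$ has finite moments of every order below two.
\end{proof}

\subsection{Proposed algorithm}
The algorithm uses levels $1=h_0\leq h_1\leq\dots\leq h_M=H$. The level $h_j$ is the largest budget available in round $j$. It is reduced by a factor that grows with the estimated margin:
\begin{equation}\label{eq:budget}
b_j=h_j\varrho_{j-1}^{-3/2},\qquad\varrho_j=1+\sqrt{h_j}\,d(\hat\theta_j)+\varrho_{j-1}^{3/4},
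\end{equation}
with $\varrho_0=1$. The last term equals $\sqrt{h_j/b_j}$ and accounts for the error in the estimated margin. The exponent $3/2$ is larger than one, which makes plants with a large margin cheap on average. It is smaller than two, which keeps errors from accumulating over the rounds.

\begin{algorithm}[H]
\caption{Dual control in rounds}
\label{alg:main}
\begin{algorithmic}[1]
\State Choose the levels $h_1,\dots,h_M$ and $\Lambda$. Set $\varrho_0=1$.
\For{$j=1,\dots,M$}
\State Apply the input \eqref{eq:input} with the budget $b_j$ from \eqref{eq:budget}.
\State Compute $\hat\theta_j$ from \eqref{eq:map} and \eqref{eq:Bhat}.
\State Solve the nominal $H_2$ problem for $\hat\theta_j$.
\State Evaluate $d(\hat\theta_j)$ by \eqref{eq:margin} and $\varrho_j$ by \eqref{eq:budget}.
\EndFor
\State Close the loop with $K=K^\star(\hat\theta_M)$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}
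We begin with the a priori guarantee for Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:prior} and~\ref{a:output} hold, and let $\nuu\leq\nx-2$. There is an absolute constant $c$ such that, for all levels and all $\Lambda\geq\varpi^c\ln^2(4MH)$, Algorithm~\ref{alg:main} satisfies
\begin{align}
\PP\big(J(K,\theta)<\gamma_\mathrm{p}^2\big)&\geq1-\delta^\star-\varpi^c/H,\label{eq:mainprob}\\
\EE[E]&\leq\varpi^c\sum_{j=1}^M\frac{h_j}{\sqrt{h_{j-1}}}.\label{eq:mainenergy}
\end{align}
In every run, $E=\sum_jb_j\leq\sum_jh_j$ and $\tau\leq6\nuu\Lambda(M+E)$.

For $\nuu=\nx-1$, the same holds with $\varpi^c/H$ replaced by $c_\lambda'H^{-\lambda}$, for any $\lambda\in(0,1)$. Here, $c_\lambda'$ depends only on $\lambda$ and the problem data.
\end{theorem}
\begin{proof}
The bounds for every run follow from $\varrho_j\geq1$ and the choice of $T$. For the other claims, we compare $\varrho_j$ with $V_j:=1+\sqrt{h_j}\,d(\theta)$. Note that $V_j$ is nondecreasing in $j$ and depends only on $\theta$. Let $\mathcal{G}$ and $R_j$ be as in Theorem~\ref{thm:error}.

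\textbf{Part I.} By \eqref{eq:error} and Lemma~\ref{lem:margin}, there is a constant $1\leq c_2\lesssim1$ such that, on $\mathcal{G}$,
\begin{equation*}
\sqrt{h_j}\,|d(\hat\theta_j)-d(\theta)|\leq c_2R_j\varrho_{j-1}^{3/4}.
\end{equation*}
Together with \eqref{eq:budget}, this gives
\begin{equation}\label{eq:sandwich}
\frac{V_j}{c_2R_j}\leq\varrho_j\leq V_j+2c_2R_j\varrho_{j-1}^{3/4}.
\end{equation}
Define $Y_0=1$ and $Y_j=3c_2R_jY_{j-1}^{3/4}\geq1$. Induction on the upper bound in \eqref{eq:sandwich} shows that $\varrho_j\leq Y_jV_j$ on $\mathcal{G}$. The variable
\begin{equation*}
Y_M=\prod_{j=1}^M(3c_2R_j)^{(3/4)^{M-j}}
\end{equation*}
is independent of $\theta$. Its exponents sum to at most four, so H\"older's inequality gives $\EE Y_M^8\leq\EE(3c_2R_1)^{32}\lesssim1$, uniformly in $M$.

\textbf{Part II.} Lemma~\ref{lem:anti} with $q=1$ states that $\PP(d(\theta)\leq t)\lesssim t$. Hence,
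\begin{equation*}
\EE V_j^{-3/2}=\frac32\int_0^\infty\frac{\PP(\sqrt{h_j}\,d(\theta)\leq x)}{(1+x)^{5/2}}\,\mathrm{d}x\lesssim h_j^{-1/2}.
\end{equation*}
On $\mathcal{G}$, we use the lower bound in \eqref{eq:sandwich}. Outside $\mathcal{G}$, we use $b_{j+1}\leq h_{j+1}$. Since $R_j$ and $V_j$ are independent, we obtain, for $1\leq j<M$,
\begin{equation*}
\EE b_{j+1}\leq h_{j+1}\Big(\EE(c_2R_j)^{3/2}\,\EE V_j^{-3/2}+\frac1H\Big)\lesssim\frac{h_{j+1}}{\sqrt{h_j}}.
\end{equation*}
With $b_1=h_1$, this proves \eqref{eq:mainenergy}.

\textbf{Part III.} We evaluate $f$, $\kappa$ and $d=f/\kappa$ at $\theta$, where $s(\theta)>0$ almost surely. On $\mathcal{G}$, the final error satisfies
\begin{equation*}
\|\hat\theta_M-\theta\|^2\lesssim\frac{R_M^2\varrho_{M-1}^{3/2}}{H}\leq\frac{Y_M^2V_M^{3/2}}{H}\lesssim Y_M^2\Big(\frac1H+\frac{d^{3/2}}{H^{1/4}}\Big).
\end{equation*}
By Lemma~\ref{lem:margin}, a miss on $\mathcal{G}$ therefore implies
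\begin{equation*}
0<f\lesssim\frac{\kappa^2Y_M^2}{H}+\frac{\kappa^{1/2}Y_M^2f^{3/2}}{H^{1/4}}.
\end{equation*}
Suppose that the second term is the larger one. Dividing by $f$, using $f\leq1$ and taking fourth powers gives $1\lesssim\kappa^2Y_M^8/H$. Thus, in both cases,
\begin{equation*}
f\lesssim\kappa^2Y_M^8/H.
\end{equation*}
We condition on $Y_M$ and apply Lemma~\ref{lem:anti} with $q=2$. This yields $\PP(\text{miss})\lesssim\EE Y_M^8/H+\PP(\mathcal{G}^\mathrm{c})\lesssim1/H$, and \eqref{eq:mainprob} follows from \eqref{eq:decomp}. For $\nuu=\nx-1$, only this last step changes, and the second claim of Lemma~\ref{lem:anti} gives the stated bound.
\end{proof}

The next theorem gives the converse bounds. It uses the exponents \eqref{eq:alpha} and the levels
\begin{equation}\label{eq:levels}
h_j=H^{\alpha_M(2-2^{1-j})},\quad\text{for which}\quad\frac{h_j}{\sqrt{h_{j-1}}}=H^{\alpha_M}.
\end{equation}

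\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{a:prior} and~\ref{a:output} hold, and let $\nuu<\nx$. There are $\underline c,\eta_0>0$, depending only on the problem data, such that
\begin{equation}\label{eq:lower}
\mathcal{E}_M(\eta)\geq\underline c\,M^{-3}\eta^{-\alpha_M},\qquad\mathcal{E}_\infty(\eta)\geq\underline c\,\eta^{-1/2}
\end{equation}
for all $\eta\in(0,\eta_0]$ and $M\geq1$. Moreover, every strategy with $\PP(\textnormal{miss})\leq\eta$ satisfies $\EE_\theta[E]\geq\underline c/\eta$ on a set of plants of positive prior probability.
\end{theorem}
\begin{proof}
Part~I constructs a regular piece of the boundary $\{J^\star=g\}$. Part~II shows that plants very close to it must receive much energy. Parts~III and~IV show that this expense spreads to the plants that cannot be distinguished from them in time.

\textbf{Part I.} Choose $B^\circ$ of full column rank. Since $\nuu<\nx$, there are nonzero vectors $v_1,v_2\in\RR^{\nx}$ with $B^{\circ\top}Qv_1=0$ and $v_2^\top v_1=0$. Take any nonzero $v_3\in\RR^{\nuu}$, and set
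\begin{equation*}
F^\circ=v_1v_2^\top,\quad K^\circ=v_3v_2^\top,\quad\theta^\circ=[F^\circ-B^\circ K^\circ\;\;B^\circ].
\end{equation*}
Then $(F^\circ)^2=0$, so $P^\circ=Q+(v_1^\top Qv_1)v_2v_2^\top$ and $B^{\circ\top}P^\circ F^\circ=0$. By Lemma~\ref{lem:ce}, $K^\circ$ is optimal. Since $g_0>0$, we can scale $v_1$ so that $J^\star(\theta^\circ)=\tr P^\circ=g$.

For $\theta$ and $\theta'$ near $\theta^\circ$, inequality \eqref{eq:second} gives
\begin{equation*}
0\leq J(K^\star(\theta),\theta')-J^\star(\theta')=O(\|\theta'-\theta\|^2).
\end{equation*}
By \eqref{eq:growth}, $K^\star$ is therefore continuous near $\theta^\circ$. Moreover, $J^\star$ has the same derivative at $\theta$ as the smooth function $J(K^\star(\theta),\cdot)$. Hence, $J^\star$ is continuously differentiable near $\theta^\circ$. The derivative formula in Appendix~\ref{app:ce} gives
\begin{equation*}
\nabla_BJ^\star(\theta^\circ)=2P^\circ F^\circ\Sigma^\circ K^{\circ\top}=2(v_2^\top\Sigma^\circ v_2)Qv_1v_3^\top\neq0.
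\end{equation*}
Let $G$ be the matrix $[0\;\,Qv_1v_3^\top]$, normalized to $\|G\|_\mathrm{F}=1$. There are $a>0$ and a Frobenius ball $\mathcal{B}$ of radius $2t_0$ around $\theta^\circ$ on which $s>0$, the prior density is at least $a$, and
\begin{equation*}
a\leq\partial_GJ^\star\leq1/a,\qquad\|BK^\star\|_\mathrm{F}\geq a,\qquad\|B\|\leq1/a.
\end{equation*}
Define the shell
\begin{equation*}
S=\{\theta:\|\theta-\theta^\circ\|_\mathrm{F}\leq t_0,\;g-\varepsilon\leq J^\star(\theta)<g\}.
\end{equation*}
Every line with direction $G$ meets $S$ in a set of length at most $\varepsilon/a$. For small $\varepsilon$, all such lines through a fixed small neighbourhood of $\theta^\circ$ meet it in length at least $a\varepsilon$. Thus, $\vol(S)\geq a'\varepsilon$ for some $a'>0$ and all small $\varepsilon$.

\textbf{Part II.} Fix a strategy with $\PP(\text{miss})\leq\eta$, and let $\pi(\theta)=\PP_\theta(\text{miss})$. For a constant $c_3$ chosen below, set
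\begin{equation*}
H=c_3/\eta,\qquad\nu=H^{-1/2},\qquad\varepsilon=a^2/(16H).
\end{equation*}
For $\theta\in S$, let $\theta'=[A\;\;(1+\nu)B]$. If $\eta$ is small, then $\nu\leq1$ and $\theta'\in\mathcal{B}$. We have $J(K,\theta')=J((1+\nu)K,\theta)$, so $J^\star(\theta')=J^\star(\theta)<g$.

No gain meets \eqref{eq:spec} for both plants. Otherwise, by \eqref{eq:growth}, both $B(K-K^\star(\theta))$ and $B((1+\nu)K-K^\star(\theta))$ would have Frobenius norm at most $\sqrt\varepsilon$. Eliminating $K$ would give the contradiction
\begin{equation*}
a\nu\leq\nu\|BK^\star(\theta)\|_\mathrm{F}\leq(2+\nu)\sqrt\varepsilon\leq\tfrac34a\nu.
\end{equation*}
We apply Lemma~\ref{lem:change} to the event that the cost is at most $H$ and $K$ fails for $\theta'$. This yields
\begin{equation}\label{eq:twopoint}
\PP_\theta(\text{cost}\leq H)\leq\pi(\theta)+e^{1/(2a^2\sw^2)}\sqrt{\pi(\theta')}.
\end{equation}
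The map $\theta\mapsto\theta'$ is injective with Jacobian determinant at least one. Therefore, $\int_S(\pi(\theta)+\pi(\theta'))\,\mathrm{d}\theta\leq2\eta/a$, and the mean of the integrand over $S$ is at most $32c_3/(a^3a')$. We fix $c_3$ small enough. Then Markov's inequality and \eqref{eq:twopoint} give a set $S'\subseteq S$ with $\vol(S')\geq\frac12\vol(S)$ and
\begin{equation}\label{eq:expensive}
\PP_\theta(\text{cost}>H)\geq\tfrac12\qquad\text{for all }\theta\in S'.
\end{equation}
Taking $E$ as the cost proves the last claim of the theorem.

\textbf{Part III.} Let $\mathcal{A}$ be an event as in Lemma~\ref{lem:change}, with energy bound $h\geq1$. Suppose that $\PP_\theta(\mathcal{A})\geq\beta$ on a set $S''\subseteq S$ with $\vol(S'')\geq\beta\vol(S)$. We claim that
\begin{equation}\label{eq:spread}
\PP(\mathcal{A})\geq c_4\beta^3h^{-1/2},\qquad c_4:=a^2a't_0e^{-t_0^2/\sw^2}.
\end{equation}
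Indeed, for $\theta\in S''$ and $0\leq t\leq t_0/\sqrt h$, we have $\theta+tG\in\mathcal{B}$, and Lemma~\ref{lem:change} gives $\PP_{\theta+tG}(\mathcal{A})\geq\beta^2e^{-t_0^2/\sw^2}$. On the other hand, Fubini's theorem and the bound on the sections of $S$ give
\begin{align*}
\int_{S''}\int_0^{t_0/\sqrt h}\PP_{\theta+tG}(\mathcal{A})\,\mathrm{d}t\,\mathrm{d}\theta&\leq\frac\varepsilon a\int_\mathcal{B}\PP_\theta(\mathcal{A})\,\mathrm{d}\theta\\
&\leq\frac{\varepsilon}{a^2}\PP(\mathcal{A}).
\end{align*}
Since $\vol(S'')\geq\beta a'\varepsilon$, the claim follows.

\textbf{Part IV.} Consider an $M$-round strategy and the levels \eqref{eq:levels}. Define
\begin{equation*}
\mathcal{A}_j=\Big\{\sum_{i<j}b_i\leq h_{j-1},\;\sum_{i\leq j}b_i>h_j\Big\},\qquad j=1,\dots,M.
\end{equation*}
These events cover $\{\text{cost}>H\}$. The event $\mathcal{A}_j$ is determined at time $\tau_{j-1}$, and on $\mathcal{A}_j$ at most the energy $h_{j-1}$ has been used by then. By \eqref{eq:expensive}, Part~III applies to some $\mathcal{A}_j$ with $\beta=1/(2M)$. The expected cost is then at least $h_j\PP(\mathcal{A}_j)\geq c_4(2M)^{-3}H^{\alpha_M}$.

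For an unrestricted strategy, let $\mathcal{A}=\{E>H\}$. This event is determined as soon as the strategy selects the input that takes its energy above $H$. At most the energy $H$ has been used before that input. Part~III with $\beta=1/2$ gives $\EE[E]\geq H\PP(\mathcal{A})\geq c_4\sqrt H/8$. Substituting $H=c_3/\eta$ proves \eqref{eq:lower}.
\end{proof}

The two theorems together determine the minimal energy.

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{a:prior} and~\ref{a:output} hold, and let $\nuu\leq\nx-2$. For each fixed $M$, as $\eta\to0$,
\begin{equation*}
\mathcal{E}_M(\eta)=\Theta(\eta^{-\alpha_M}),\qquad\mathcal{E}_\infty(\eta)=\Theta(\eta^{-1/2}).
\end{equation*}
Algorithm~\ref{alg:main} attains the order $\eta^{-1/2}$ with $O(\log\log(1/\eta))$ rounds and worst-case energy $O(1/\eta)$. Neither of these two orders can be lowered. Its expected duration is $O(\eta^{-1/2}\ln^2(1/\eta))$.

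For $\nuu=\nx-1$, we have $\mathcal{E}_M(\eta)=\eta^{-\alpha_M+o(1)}$ and $\mathcal{E}_\infty(\eta)=\eta^{-1/2+o(1)}$.
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:main}, take $H=\varpi^c/\eta$ and the smallest admissible $\Lambda$. The levels \eqref{eq:levels} give $\EE[E]\lesssim MH^{\alpha_M}$.

For unrestricted rounds, let $M$ be the least integer with $(3/2)^M\geq1+\log_2H$. Set $h_{M-i}=H2^{1-(3/2)^i}$ for $0\leq i<M$. Then
\begin{equation*}
h_{M-i}/\sqrt{h_{M-i-1}}\leq\sqrt{2H}\;2^{-(3/2)^i/4},
\end{equation*}
which is summable in $i$. Hence, $\EE[E]\lesssim\sqrt H$ and $\sum_jh_j=O(H)$. The bound on the duration follows from Theorem~\ref{thm:main}.

Theorem~\ref{thm:lower} gives the matching lower bounds on the expected and the worst-case energy. Since $\alpha_M-\frac12\geq2^{-M-1}$, it also shows that an expected cost $O(\eta^{-1/2})$ requires $2^{M+1}(3\ln M+O(1))\geq\ln(1/\eta)$. This forces $M\geq(1-o(1))\log_2\ln(1/\eta)$. For $\nuu=\nx-1$, take $H=(c_\lambda'/\eta)^{1/\lambda}$ with $\lambda$ arbitrarily close to one.
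\end{proof}

Finally, the threshold $1-\delta^\star$ itself requires no condition on $C$ or on the dimensions.

\begin{proposition}\label{prop:general}
Let Assumption~\ref{a:prior} hold. For every $C$, $\gamma_\mathrm{p}>0$ and $\eta>0$, there is a one-round strategy with an input of the form \eqref{eq:input} that achieves \eqref{eq:spec} with probability at least $1-\delta^\star-\eta$. No strategy exceeds $1-\delta^\star$.
\end{proposition}
\begin{proof}
The last claim follows from \eqref{eq:decomp}. For the first, we may assume $\eta<1-\delta^\star$. By Theorem~\ref{thm:error} with $M=1$ and $b_1=H$, we have $\hat\theta_1\to\theta$ in probability as $H\to\infty$.

If $\nuu>\nx$, then $B$ has full row rank almost surely. Choose $K=-\hat B^\dagger\hat A$ with the pseudoinverse $\hat B^\dagger$. Then $A+BK\to0$, and so $J(K,\theta)\to\|C\|_\mathrm{F}^2=J^\star(\theta)$ in probability.

If $\nuu\leq\nx$, replace $C$ by $[C^\top\;\varepsilon I]^\top$, and denote the resulting cost by $J_\varepsilon\geq J$. For every stabilizing gain, $J_\varepsilon\downarrow J$ as $\varepsilon\downarrow0$. Hence, the events $\{J_\varepsilon^\star<g\}$ increase to $\{J^\star<g\}$. Fix $\varepsilon$ with $\PP(J_\varepsilon^\star<g)\geq1-\delta^\star-\eta/2$. The modified output satisfies Assumption~\ref{a:output}. By \eqref{eq:second}, the probability that $K_\varepsilon^\star(\hat\theta_1)$ misses for this output tends to zero. It is thus below $\eta/2$ for a finite $H$.
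\end{proof}

\subsection{Discussion}

\textit{Summary:} The saving comes from the different orders in \eqref{eq:first} and \eqref{eq:second}. After spending the energy $h$, the optimal cost is known to within about $h^{-1/2}$, while the controller loses only about $h^{-1}$. A miss probability $\eta$ thus calls for the energy $1/\eta$, but only on a fraction of about $\sqrt\eta$ of the plants. Each additional round locates this fraction more cheaply.

\textit{Limitations:} As in \cite{source}, only the input energy is charged. Our rounds run in open loop, so the state of an unstable plant grows during the experiment. The guarantees remain valid, but they give no bound on the state. The saving is an average over the prior, since some plants still need energy of order $1/\eta$. For rank-deficient $C$ or $\nuu\geq\nx$, we prove the threshold but no rate. We have not optimized the exponent $c$, and $\underline c$ may be very small. In particular, we do not claim that Algorithm~\ref{alg:main} uses less energy than a feasible SDP design at a given moderate confidence level.

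\begin{remark}
A fixed choice of the levels and of $\Lambda$ can also be certified before the experiment without knowing $c$. Simulate Algorithm~\ref{alg:main} on $\lceil\ln(1/\beta)/\eta\rceil$ independent draws from the prior, and accept the choice if no run misses. A choice with $\PP(\textnormal{miss})>\eta$ is accepted with probability at most $\beta$.
\end{remark}

\subsubsection*{Related approaches}
Suppose that the SDP of \cite{source} is feasible for some $\delta$. Apply \cite[Lemma~5]{source} with scheduling block $\theta-\theta_0$ and zero uncertainty block. This shows that $J^\star<g$ in the interior of the credibility ellipsoid, so $\delta^\star\leq\delta$. Hence, \cite[Thm.~2]{source} never certifies more than $1-3\delta^\star$, whereas Theorem~\ref{thm:main} and Proposition~\ref{prop:general} approach $1-\delta^\star$.

The last claim of Theorem~\ref{thm:lower} applies to every design whose expected energy is bounded by the same number for all plants. This covers the inputs of \cite{source,beyond} and adaptive designs with a prescribed power and horizon, such as \cite{wagenmaker}. Under the assumptions of Corollary~\ref{cor:rates}, the budget of any such design exceeds the expected energy of Algorithm~\ref{alg:main} by an unbounded factor as $\eta\to0$.

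Several ideas used here come from sequential statistics. Concentrating the sampling effort near a decision boundary under a continuous prior goes back at least to Chernoff \cite{chernoff}. The prior mass of a thin shell also governs Bayesian best-arm identification \cite{jang}. The levels \eqref{eq:levels} are the minimax grid for batched bandits \cite{perchet}, and events of the form $\mathcal{A}_j$ are used in \cite{gao} to handle data-dependent batches. The parts specific to the present problem are the plant-independent error bound of Theorem~\ref{thm:error}, the scaling argument of Lemma~\ref{lem:anti}, the budget rule \eqref{eq:budget}, and the incompatible pairs of plants in Theorem~\ref{thm:lower}.

\section{Examples}
The following two examples are analytical and involve no simulation.

\subsection{A chain of weakly coupled states}
The example in \cite{source} has $\nx=4$, $\nuu=1$ and $C=I$. Corollary~\ref{cor:rates} applies to it for every $\gamma_\mathrm{p}>2$ and every prior satisfying Assumption~\ref{a:prior}. With one, two and three rounds, the minimal expected energy has order $\eta^{-1}$, $\eta^{-2/3}$ and $\eta^{-4/7}$, respectively. For $H=10^6$ and the levels \eqref{eq:levels}, the sum in \eqref{eq:mainenergy} equals $10^6$, $2\cdot10^4$ and about $8\cdot10^3$.

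\subsection{An input matrix with zero prior mean}
Keep these dimensions, and let $\theta_0=[I\;\,0]$. The conditions of \cite{source} imply that the nominal plant $\theta_0$ is stabilized. They are therefore infeasible for every $\gamma_\mathrm{p}$, every $\delta$ and every energy. However, almost every plant drawn from the prior is controllable, so $\delta^\star\to0$ as $\gamma_\mathrm{p}\to\infty$. By Theorem~\ref{thm:main}, any success probability below one is attained with a finite $\gamma_\mathrm{p}$ and finite energy.

\section{Conclusion}
Under a Gaussian prior, a finite harmonic experiment followed by static state feedback can meet an $H_2$ bound with a probability within any $\eta>0$ of that of an oracle. We determined the order of the minimal expected input energy for each number of rounds, assuming a nontrivial bound, an output matrix of full column rank, and at least two more states than inputs. It falls from $\eta^{-1}$ for a budget fixed in advance to $\eta^{-1/2}$ for unrestricted rounds. Sharp constants, rates for rank-deficient outputs, and state constraints during the experiment remain open.

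\appendices

\section{Proof of Lemma~\ref{lem:excitation}}\label{app:excitation}
The Cayley--Hamilton theorem is a classical tool for excitation bounds without stability \cite{laiwei}. Finite-time results for unstable systems can be found in \cite{sarkar}. We use the theorem to remove the growing part of the trajectory, after which a covering argument applies. Write $n=\nx$, $a=1+\|A\|$ and $e_k=Bu_k+w_k$.

\textbf{Part I.} Let $\sum_{i=0}^np_iz^i$ be the characteristic polynomial of $A$, so that $\sum_i|p_i|\leq a^n$. For $y\in\RR^T$, define $(\mathcal{P}y)_k=\sum_ip_iy_{k+i}$ for $0\leq k<T-n$. The kernel $\mathcal{V}$ of $\mathcal{P}$ has dimension $n$.

Over $\mathbb{C}$, the operator $\mathcal{P}$ is a product of $n$ operators $y\mapsto(y_{k+1}-\lambda y_k)_k$. Each has a right inverse of norm at most $T$, obtained by solving forwards if $|\lambda|\leq1$ and backwards otherwise. Composing these inverses and taking real parts gives
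\begin{equation*}
\mathrm{dist}(y,\mathcal{V})\leq T^n\|\mathcal{P}y\|.
\end{equation*}
By the Cayley--Hamilton theorem,
\begin{equation*}
\sum_{i=0}^np_ix_{k+i}=\sum_{l=0}^{n-1}\Big(\sum_{i>l}p_iA^{i-1-l}\Big)e_{k+l},
\end{equation*}
and each matrix in parentheses has norm at most $a^{2n}$. By \eqref{eq:gauss} and $b\|B\|^2\leq\sw^2T$, we have $(\sum_k\|e_k\|^2)^{1/2}\leq4\sw\sqrt{nT}$ except with probability $e^{-T/2}$.

Let $\Pi$ be the orthogonal projection onto $\mathcal{W}=\{y\in\mathcal{V}^\perp:y_0=0\}$. Outside the exceptional event, we obtain
\begin{equation}\label{eq:crude}
\|\Pi X^\top\|\leq\bar x:=4\sw n^{3/2}T^{n+1/2}a^{2n}.
\end{equation}

\textbf{Part II.} Condition on the input, and fix a unit vector $v$ and $y\in\mathcal{W}$. The random part of $y^\top X^\top v$ is $\sum_k\xi_k^\top w_k$, where
\begin{equation*}
\xi_{T-1}=0,\qquad\xi_{k-1}=A^\top\xi_k+y_kv,\quad1\leq k<T.
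\end{equation*}
This recursion implies $\|y\|^2\leq a^2\sum_k\|\xi_k\|^2$. Hence, $\Pi X^\top v$ is a Gaussian vector in $\mathcal{W}$ with covariance at least $(\sw/a)^2I$.

For large $c_0$, we have $N:=\dim\mathcal{W}\geq T-n-1\geq T/2$. A ball of radius $\rho$ in $\mathcal{W}$ has volume at most $(2\pi e\rho^2/N)^{N/2}$. For $\rho=\sw\sqrt T/(8a)$, bounding the Gaussian density gives
\begin{equation}\label{eq:smallball}
\PP_\theta(\|\Pi X^\top v\|\leq\rho)\leq(e/32)^{N/2}\leq e^{-T/2}.
\end{equation}

\textbf{Part III.} The unit sphere has a net of mesh $\rho/(2\bar x)$ with at most $(1+4\bar x/\rho)^n$ points. By \eqref{eq:crude} and \eqref{eq:smallball}, we have $\sigma_{\min}(X)\geq\rho/2$ except with probability
\begin{equation*}
\big(1+(1+4\bar x/\rho)^n\big)e^{-T/2}.
\end{equation*}
The logarithm of the first factor is at most an absolute multiple of $n^2\ln(Ta)$. This is at most $T/4$ if $c_0$ is large enough.\hfill$\square$

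\section{Proof of Lemma~\ref{lem:ce}}\label{app:ce}
We first record two facts about \eqref{eq:lyap}. Let $F$ be Schur stable, let $F'$ be a second matrix, and set $N=F'^\top PF'-F^\top PF$. Then
\begin{equation}\label{eq:shifted}
P=F'^\top PF'+Q-N.
\end{equation}
If $F'$ is Schur stable, with solutions $P'$ and $\Sigma'$ of \eqref{eq:lyap}, this gives the cost-difference identity (cf.\ \cite{fazel})
\begin{equation}\label{eq:difference}
\mathcal{J}(F')-\mathcal{J}(F)=\tr(\Sigma'N).
\end{equation}
In particular, $\nabla\mathcal{J}(F)=2PF\Sigma$.

Next, suppose that $\mathcal{J}(F)\leq\Gamma$ and $\beta:=\|F'-F\|\leq1/(6\Gamma)$. Since $Q\succeq I$, the numbers $1$, $\|P\|$, $\|PF\|$, $\|F\|^2$ and $\tr\Sigma$ are at most $\Gamma$. Thus, $\|N\|\leq3\Gamma\beta\leq1/2$. By \eqref{eq:shifted}, $F'$ is Schur stable and $(1-3\Gamma\beta)P'\preceq P\preceq(1+3\Gamma\beta)P'$. Consequently,
\begin{equation}\label{eq:perturb}
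\|P'-P\|\leq6\Gamma^2\beta,\qquad|\mathcal{J}(F')-\mathcal{J}(F)|\leq6\Gamma^2\beta.
\end{equation}

\textbf{Part I.} A minimizing sequence of gains is bounded, because $\|F\|^2\leq\mathcal{J}(F)$ and $B$ is injective. By \eqref{eq:perturb}, any limit point $K^\star$ is optimal. Stationarity and $\Sigma^\star\succ0$ give $B^\top P^\star F^\star=0$. For a stabilizing $K$, identity \eqref{eq:difference} then becomes
\begin{equation*}
J(K,\theta)-J^\star(\theta)=\tr\big(\Sigma(K-K^\star)^\top B^\top P^\star B(K-K^\star)\big).
\end{equation*}
Since $\Sigma,P^\star\succeq I$, this proves \eqref{eq:growth} and uniqueness.

Conversely, apply \eqref{eq:difference} with $F=A+BK$ and $F'=F^\star$, and complete the square in $K^\star-K$. Since $\tr\Sigma^\star\leq J^\star(\theta)$, we get
\begin{equation}\label{eq:domination}
J(K,\theta)-J^\star(\theta)\leq J^\star(\theta)\,\|(B^\top PB)^{-1/2}B^\top PF\|^2.
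\end{equation}
Thus, $B^\top PF=0$ is also sufficient for optimality.

\textbf{Part II.} Let $\Gamma=g+2$ and $\kappa=\kappa(\theta)$. If $c_1\leq1/4$, then $\chi(\hat\theta)\geq\chi(\theta)/2$. From $BK^\star=F^\star-A$, we obtain
\begin{equation}\label{eq:gain}
1+\|K^\star(\theta)\|\leq1+\frac{\sqrt\Gamma+\|A\|}{s(\theta)}\leq\sqrt\Gamma\,\kappa.
\end{equation}
Applying $K^\star(\theta)$ to $\hat\theta$ thus changes the closed loop by at most $\sqrt\Gamma\kappa\epsilon$. Choose $c_1=1/(12\Gamma^{5/2})$. Then \eqref{eq:perturb} gives \eqref{eq:first} and $J^\star(\hat\theta)\leq\Gamma$. In particular, the bound \eqref{eq:gain} also applies to $\hat\theta$, with $\kappa(\hat\theta)\leq2\kappa$.

Let $\hat F$ and $F$ be the closed loops of $K^\star(\hat\theta)$ with $\hat\theta$ and $\theta$, respectively. Then $\|F-\hat F\|\leq2\sqrt\Gamma\kappa\epsilon\leq1/(6\Gamma)$. By \eqref{eq:perturb}, $F$ is Schur stable and $\|PF-\hat P\hat F\|\lesssim\kappa\epsilon$. Since $\hat B^\top\hat P\hat F=0$,
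\begin{equation*}
B^\top PF=B^\top(PF-\hat P\hat F)+(B-\hat B)^\top\hat P\hat F.
\end{equation*}
From $P\succeq I$, we have $\|(B^\top PB)^{-1/2}B^\top\|\leq1$ and $\|(B^\top PB)^{-1/2}\|\leq1/s(\theta)\leq\kappa$. The norm in \eqref{eq:domination} is therefore $\lesssim\kappa\epsilon$, which proves \eqref{eq:second}.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{feldbaum} A.~A. Feldbaum, ``Dual control theory I,'' \emph{Avtomatika i Telemekhanika}, vol.~21, 1960.

\bibitem{bombois} X.~Bombois, G.~Scorletti, M.~Gevers, P.~M.~J. Van~den Hof, and R.~Hildebrand, ``Least costly identification experiment for control,'' \emph{Automatica}, vol.~42, 2006.

\bibitem{umenberger} J.~Umenberger, M.~Ferizbegovic, T.~B. Sch\"on, and H.~Hjalmarsson, ``Robust exploration in linear quadratic reinforcement learning,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{ferizbegovic} M.~Ferizbegovic, J.~Umenberger, H.~Hjalmarsson, and T.~B. Sch\"on, ``Learning robust LQ-controllers using application oriented exploration,'' \emph{IEEE Control Systems Letters}, vol.~4, 2020.

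\bibitem{source} J.~Venkatasubramanian, J.~K\"ohler, J.~Berberich, and F.~Allg\"ower, ``Sequential learning and control: Targeted exploration for robust performance,'' arXiv:2301.07995.

\bibitem{beyond} J.~Venkatasubramanian, J.~K\"ohler, and F.~Allg\"ower, ``Beyond asymptotics: Targeted exploration with finite-sample guarantees,'' arXiv:2504.02380.

\bibitem{nonstochastic} J.~Venkatasubramanian, J.~K\"ohler, M.~Cannon, and F.~Allg\"ower, ``Robust targeted exploration for systems with non-stochastic disturbances,'' arXiv:2412.20426.

\bibitem{gerencser} L.~Gerencs\'er, H.~Hjalmarsson, and L.~Huang, ``Adaptive input design for LTI systems,'' \emph{IEEE Trans. Automatic Control}, vol.~62, 2017.

\bibitem{wagenmaker} A.~Wagenmaker, M.~Simchowitz, and K.~Jamieson, ``Task-optimal exploration in linear dynamical systems,'' in \emph{Proc. ICML}, 2021.

\bibitem{chatzikiriakos} N.~Chatzikiriakos, K.~Jamieson, and A.~Iannelli, ``High effort, low gain: Fundamental limits of active learning for linear dynamical systems,'' in \emph{Proc. AISTATS}, 2026.

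\bibitem{ito} K.~Ito and A.~Proutiere, ``Optimal centered active excitation in linear system identification,'' arXiv:2604.05518.

\bibitem{jedra} Y.~Jedra and A.~Proutiere, ``Finite-time identification of linear systems: Fundamental limits and optimal algorithms,'' \emph{IEEE Trans. Automatic Control}, vol.~68, 2023.

\bibitem{mania} H.~Mania, S.~Tu, and B.~Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{simchowitz} M.~Simchowitz and D.~J. Foster, ``Naive exploration is optimal for online LQR,'' in \emph{Proc. ICML}, 2020.

\bibitem{davidson} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.

\bibitem{fazel} M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{Proc. ICML}, 2018.

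\bibitem{chernoff} H.~Chernoff, ``Sequential tests for the mean of a normal distribution,'' in \emph{Proc. Fourth Berkeley Symp. Mathematical Statistics and Probability}, vol.~1, 1961.

\bibitem{jang} K.~Jang, J.~Komiyama, and K.~Yamazaki, ``Fixed confidence best arm identification in the Bayesian setting,'' arXiv:2402.10429.

\bibitem{perchet} V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg, ``Batched bandit problems,'' \emph{Annals of Statistics}, vol.~44, 2016.

\bibitem{gao} Z.~Gao, Y.~Han, Z.~Ren, and Z.~Zhou, ``Batched multi-armed bandits problem,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{laiwei} T.~L. Lai and C.~Z. Wei, ``Asymptotic properties of multivariate weighted sums with applications to stochastic regression in linear dynamic systems,'' in \emph{Multivariate Analysis VI}. North-Holland, 1985.

\bibitem{sarkar} T.~Sarkar and A.~Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' in \emph{Proc. ICML}, 2019.

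\end{thebibliography}

\end{document}
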